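\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathbb N}
\newcommand{\FF}{\mathsf F}
\newcommand{\one}{\mathbf 1}
\newcommand{\EE}{\mathcal E}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\ran}{\operatorname{ran}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Forward--partial inverse--forward splitting can fail to converge in total variation from every non-equilibrium pair of strategies}
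\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The forward--partial inverse--forward method converges weakly in zero-sum games whose mixed strategies are square-integrable densities, provided that an equilibrium exists. We determine how far this can be improved for payoff kernels on $[0,1]^2$. If the kernel has finite rank, the convergence holds in total variation. In contrast, every infinite square-summable sequence of positive numbers is the sequence of singular values of a game with the following property. The uniform strategies form its only equilibrium and, from \emph{every} other initial pair of densities, the iterates stay bounded away from it in total variation. Their Ces\`aro means do not converge in total variation either. The iterates of the proximal point, extragradient, and Tseng methods, with the usual bounded step sizes, stay away from the equilibrium in the same game. When the equilibrium is uniform, failure of the method from every other pair can occur for a kernel lying in all $L^p$, $p<\infty$, but not for a bounded kernel. A real-analytic kernel can still produce failure from a dense $G_\delta$ set of pairs.
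\end{abstract}

\section{Introduction}

We study the mode of convergence of splitting methods in two-player zero-sum games with a square-integrable payoff kernel, in which each player chooses a probability density in $L^2$. The equilibria correspond to the zeros of $N_C+B+N_V$, where $C$ is a translate of the positive cone, $B$ is an affine monotone operator, and $V$ is a subspace. Brice\~no-Arias \cite[Example~4.14]{Bri} applies his forward--partial inverse--forward method to this inclusion. The method combines those of Spingarn \cite{Spi} and Tseng \cite{Tse}, and in these games it needs only integrals and positive parts. Its iterates converge weakly, so the probability of each fixed event converges. One would like the convergence to be uniform over events, that is, to hold in total variation.

For general operators, weak convergence is known to be the best possible. Genel and Lindenstrauss \cite{GL} showed this for averaged iterations, G\"uler \cite{Gul} for the proximal point method, and Hundal \cite{Hun} for alternating projections. B\`ui and Combettes \cite{BC} deduced from Hundal's example that the Douglas--Rachford and partial inverse methods converge only weakly. Recently, B\`ui, Luo, and Wang \cite{BLW} obtained a Douglas--Rachford example with two normal cones, and Bauschke and Tung \cite{BT1,BT2} showed that Ces\`aro means of firmly nonexpansive iterates and of alternating projections need not converge strongly.

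These examples do not settle the question for games. They rest on a set or a nonlinear operator designed for the purpose, whereas in a game the constraints are fixed and only a compact linear operator can be chosen. They concern the Hilbert norm, which is stronger than total variation. They also exhibit particular bad orbits, and so leave open the possibility that a sensible initialization avoids the problem.

We show that no choice of initial strategies, other than the equilibrium itself, need avoid it. For games on $[0,1]^2$ that have an equilibrium in $L^2$, we prove the following.
\begin{itemize}
\item If the kernel has finite rank, the method converges in total variation from every starting point (Theorem~\ref{t:finite}).
\item No weaker condition on the singular values suffices. For any infinite square-summable sequence of positive singular values, there is a game whose only equilibrium is uniform and in which the method fails to converge in total variation from every other pair of densities, with or without averaging (Theorem~\ref{t:main}).
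\item Among games with a uniform equilibrium, such a kernel can lie in every $L^p$, $p<\infty$, but it cannot be bounded (Proposition~\ref{p:bounded}). An analytic kernel can give failure from a dense $G_\delta$ set of pairs (Theorem~\ref{t:analytic}).
\end{itemize}
The two counterexamples also apply to the proximal point, extragradient, and Tseng methods with exact projections and the usual bounded step sizes. We know of no earlier example in which one of these methods converges weakly and fails to converge strongly from every feasible point but the solution.

Two ideas are borrowed. Moving a vector by slow quarter turns through an orthonormal sequence is the mechanism of \cite{Hun}, and comparing iterates with a moving test point is familiar from dynamic regret bounds \cite{Zin}. Here the turns are produced by a linear operator together with the constraint $f\geq0$, which acts as a ratchet. To reach all starting points, we make every nonzero finite combination of singular functions unbounded. Any initial strategy can then be made orthogonal to the fast modes of the game by adding an arbitrarily small positive mass. The iterates remain correlated with a path that starts at the corrected strategy and oscillates faster and faster in space.

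Section~\ref{s:2} fixes the notation and gives three ways of choosing functions under orthogonality constraints. Section~\ref{s:3} recalls the method, treats kernels of finite rank, and proves the lower bound along paths. The counterexamples are constructed in Section~\ref{s:4}.

\section{Notation and Preliminaries}\label{s:2}

Let $H=L^2([0,1])$, let $H_0$ be its subspace of functions with mean zero, and let $\HH=H\oplus H$. We regard $\HH$ as the $L^2$ space of two disjoint copies of $[0,1]$, with scalar product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$. The $L^p$ norm is $\|\cdot\|_p$, so that convergence in total variation is convergence for $\|\cdot\|_1$. Inequalities between functions hold almost everywhere, and numbers are identified with constant functions. We set
\begin{equation}
\one=(1,1),\qquad V=H_0\times H_0,\qquad C=\{z\in\HH\mid z\geq-1\},\qquad D=C\cap V.
\end{equation}
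Thus $\one+D$ is the set of pairs of square-integrable densities, and $V^\bot$ is the set of pairs of constants. The projection onto a closed convex set $X$ is $P_X$, its normal cone is $N_X$, and $\zer$ denotes the set of zeros of an operator. For $g$ and $h$ in $\HH$, we write
\begin{equation}
g\wedge h\colon\HH\to\HH\colon v\mapsto\scal{v}{h}g-\scal{v}{g}h .
\end{equation}

We use Lyapunov's convexity theorem \cite[Theorem~5.5]{Rud} in the following form. Given finitely many integrable functions $v_k$ on $[0,1]$ and $\theta\in[0,1]$, there is a set $E$ of measure $\theta$ such that $\int_Ev_k=\theta\int_0^1v_k$ for every $k$.

\begin{lemma}\label{l:choice}
Let $U$ be a finite-dimensional subspace of $H_0$. Then the following hold.
\begin{enumerate}
\item\label{l:i} For every $\beta>0$, there is a unit vector in $H_0\cap U^\bot$ that takes only the values $-\beta$ and $1/\beta$.
\item\label{l:ii} For every unbounded $\zeta\in H$, there is a unit vector in $H_0\cap U^\bot$ that is the sum of a bounded function and a nonzero multiple of $\zeta$.
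\item\label{l:iii} Let $x\in H_0$ be orthogonal to every function in $U$ that is bounded above, and let $\epsilon>0$. Then there is a bounded function $\nu\geq0$ such that $\int\nu=\epsilon$ and $x+\nu-\epsilon\in U^\bot\setminus\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:i}: Apply Lyapunov's theorem to a basis of $U$ with $\theta=\beta^2/(1+\beta^2)$, and take $\beta(1_E/\theta-1)$.

\ref{l:ii}: Bounded functions are dense in $H$, so the projection onto the finite-dimensional space $U+\mathbb R$ maps them onto that space. Subtract from $\zeta$ a bounded function with the same projection, and normalize.

\ref{l:iii}: The vectors $P_U(x+\nu)$, with $\nu\geq0$ bounded and $\int\nu=\epsilon/2$, form a convex subset of $U$. Suppose that it does not contain $0$. Then some $v\in U\setminus\{0\}$ satisfies $\scal{v}{x+\nu}\leq0$ for all such $\nu$. Taking multiples of indicator functions for $\nu$ gives $\epsilon v/2\leq-\scal{v}{x}$. Hence $v$ is bounded above, so $\scal{v}{x}=0$ and $v\leq0$. Since $v$ has mean zero, $v=0$, a contradiction. Thus $x+\nu\in U^\bot$ for some such $\nu$. Let $b$ be given by \ref{l:i} with $\beta=1$. The two functions $\nu+\epsilon(1\pm b)/2$ are distinct, and therefore at least one has all the required properties.
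\end{proof}

\section{Forward--Partial Inverse--Forward Splitting in Continuous Games}\label{s:3}

\begin{problem}\label{prob}
Let $F\in L^2([0,1]^2)$, let $\FF\colon H\to H\colon v\mapsto\int_0^1F(\cdot,\theta)v(\theta)\,d\theta$, and let $S=\{f\in H\mid f\geq0,\ \int f=1\}$. An \emph{equilibrium} is a pair $(f_1,f_2)\in S\times S$ such that
\begin{equation}
(\forall (g_1,g_2)\in S\times S)\qquad\scal{f_1}{\FF g_2}\leq\scal{f_1}{\FF f_2}\leq\scal{g_1}{\FF f_2}.
\end{equation}
The problem is to find an equilibrium, assuming that one exists.
\end{problem}

The rank and the singular values of $F$ are those of $\FF$. Define
\begin{equation}
K\colon\HH\to\HH\colon(x_1,x_2)\mapsto(\FF x_2,-\FF^*x_1)\qquad\text{and}\qquad B\colon z\mapsto K(\one+z).
\end{equation}
The operator $K$ is skew and $\|K\|\leq\|F\|_2$. We call $F$ \emph{balanced} if $\FF1=\FF^*1=0$. In that case $B=K=P_VKP_V$ and $\one$ is an equilibrium. Conversely, if $\one$ is an equilibrium, then $F$ differs from a balanced kernel by a constant.

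\subsection{Characterization}

The interior-point qualification condition of \cite[Problem~4.11]{Bri} is not available here, because $C$ has empty interior. We therefore check directly that multipliers exist.

\begin{proposition}\label{p:char}
Let $x\in D$. Then the following hold.
\begin{enumerate}
\item\label{c:i} The pair $\one+x$ is an equilibrium if and only if there is $\nu\in\HH$ such that $\nu\geq0$, $\scal{\nu}{\one+x}=0$, and $P_V(Bx-\nu)=0$. Equivalently, $x\in\zer(N_C+B+N_V)$.
\item\label{c:ii} If $F$ is balanced, then $\one+x$ is an equilibrium if and only if $Kx=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The pair $\one+x$ is an equilibrium exactly when $\scal{Bx}{w-x}\geq0$ for every $w\in D$.

\ref{c:i}: The existence of $\nu$ implies this inequality. Conversely, write $Bx=(\phi_1,\phi_2)$. Testing with normalized indicator functions gives $\nu_i:=\phi_i-\scal{\phi_i}{1+x_i}\geq0$, and $\nu=(\nu_1,\nu_2)$ is as required. The last assertion holds because $N_Cx=\{-\nu\mid\nu\geq0,\ \scal{\nu}{\one+x}=0\}$.

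\ref{c:ii}: The inequality now reads $\scal{Kx}{w}\geq0$ for every $w\in D$. Since $Kx\in V$ and $D$ contains every $w\in V$ with $\|w\|_\infty\leq1$, this means that $Kx=0$.
\end{proof}

\subsection{Algorithm and convergence}

Let $\gamma>0$ satisfy $\varsigma:=\gamma\|K\|<1$, let $\varepsilon\in\left]0,1\right[$, let $(\lambda_n)_{n\in\NN}$ be a sequence in $[\varepsilon,1]$, and let $z_0\in\HH$. The forward--partial inverse--forward method for Problem~\ref{prob} is
\begin{equation}\label{e:algo}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
r_n=z_n-\gamma P_VBP_Vz_n\\
p_n=P_Cr_n=\max\{r_n,-1\}\\
s_n=2P_Vp_n-p_n+r_n-P_Vr_n\\
t_n=s_n-\gamma P_VBP_Vs_n\\
z_{n+1}=z_n+\lambda_n(t_n-r_n),
\end{array}
\right.
\end{equation}
and its strategy iterates are $f_n=\one+P_Vz_n$. By \cite[Corollary~3.6]{Bri}, $(P_Vz_n)_{n\in\NN}$ converges weakly to a point of $\zer(N_C+B+N_V)$ whenever this set is nonempty. By Proposition~\ref{p:char}, $(f_n)_{n\in\NN}$ thus converges weakly to an equilibrium. Starting the method \emph{from a pair of densities} $f_0$ means taking $z_0=f_0-\one\in D$.

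We need Tseng's estimate \cite{Tse} at arbitrary test points, with the complementarity term retained.

\begin{proposition}\label{p:est}
In \eqref{e:algo}, fix $n\in\NN$ and set $\nu_n=p_n-r_n\geq0$. Then the following hold.
\begin{enumerate}
\item\label{e:i} $\|p_n-P_Vz_n\|=\|z_n-s_n\|$, $\;P_Vs_n\geq-1-\|z_n-s_n\|$, and $\|z_{n+1}-s_n\|\leq\|z_n-s_n\|$.
\item\label{e:ii} Let $w\in D$, let $\nu\in\HH$ satisfy $\nu\geq0$ and $\scal{\nu}{\one+w}=0$, and set $y=w-P_{V^\bot}\nu$. Then
\begin{multline}\label{e:est}
\|z_{n+1}-y\|^2\leq\|z_n-y\|^2-2\lambda_n\scal{s_n-y}{P_V(\gamma Bw-\nu)}\\
-2\lambda_n\scal{\one+w}{\nu_n}-\lambda_n(1-\varsigma^2)\|z_n-s_n\|^2.
\end{multline}
\end{enumerate}
\end{proposition}

\begin{proof}
Set $\mathcal B=\gamma P_VBP_V$. We have $\scal{\nu_n}{\one+p_n}=0$ and
\begin{equation}\label{e:split}
s_n=P_Vp_n-P_{V^\bot}\nu_n,\qquad r_n-s_n=P_{V^\bot}p_n-P_V\nu_n.
\end{equation}

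\ref{e:i}: It follows that $P_Vp_n=P_Vs_n$ and $P_{V^\bot}p_n=P_{V^\bot}(z_n-s_n)$. Together with $p_n\geq-1$, this gives the first two claims. Moreover, $z_{n+1}-s_n=(1-\lambda_n)(z_n-s_n)+\lambda_n(\mathcal Bz_n-\mathcal Bs_n)$, whence
\begin{equation}\label{e:rel}
\|z_{n+1}-s_n\|^2\leq\big(1-\lambda_n(1-\varsigma^2)\big)\|z_n-s_n\|^2.
\end{equation}

\ref{e:ii}: By \eqref{e:split} and the two complementarity relations,
\[
\scal{s_n-y}{r_n-s_n+P_V\nu}=-\scal{p_n-w}{\nu_n-\nu}=\scal{\one+w}{\nu_n}+\scal{\one+p_n}{\nu}\geq\scal{\one+w}{\nu_n}.
\]
Since the linear part of $\mathcal B$ is skew, $\scal{s_n-y}{\mathcal Bs_n}=\scal{s_n-y}{\gamma P_VBw}$. It remains to insert these two relations, \eqref{e:rel}, and $z_n-z_{n+1}=\lambda_n(r_n-s_n+\mathcal Bs_n)$ into the identity
\begin{equation}\label{e:id}
\|z_{n+1}-y\|^2-\|z_n-y\|^2=\|z_{n+1}-s_n\|^2-\|z_n-s_n\|^2-2\scal{s_n-y}{z_n-z_{n+1}}.\qedhere
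\end{equation}
\end{proof}

\begin{theorem}\label{t:finite}
In Problem~\ref{prob}, suppose that $F$ has finite rank. Then, for every $z_0\in\HH$, the strategies $(f_n)_{n\in\NN}$ generated by \eqref{e:algo} converge in $L^1$ to an equilibrium. If some equilibrium is positive almost everywhere, they converge in $L^2$.
\end{theorem}

\begin{proof}
Let $\bar f$ be the weak limit of $(f_n)_{n\in\NN}$, let $f^*=\one+w$ be any equilibrium, and set $E=\{f^*>0\}$. Apply \eqref{e:est} with $\nu$ equal to $\gamma$ times the multiplier in Proposition~\ref{p:char}\ref{c:i}. Summing over $n$ gives
\[
\textstyle\sum_n\lambda_n\scal{f^*}{\nu_n}<+\infty\qquad\text{and}\qquad z_n-s_n\to0.
\]
Hence the increasing sequence $\ell_n=\sum_{k<n}\lambda_k\nu_k$ converges in the weighted space $L^1(f^*)$.

By \eqref{e:split}, $f_{n+1}-f_n=\lambda_nP_V(\nu_n-\gamma BP_Vs_n)$. Therefore $f_n=f_0+\ell_n+v_n$, where $v_n$ lies in the finite-dimensional space $W=V^\bot+\ran K$. The natural map $\HH\to L^1(f^*)$ is bounded, so $(v_n)_{n\in\NN}$ converges weakly in $L^1(f^*)$. This map is injective on the finite-dimensional space $1_EW$, and thus $(1_Ev_n)_{n\in\NN}$ converges in $L^2$. Consequently $(1_E\ell_n)_{n\in\NN}$ is bounded in $L^2$. Being nonnegative and increasing, it converges in $L^2$. We obtain $1_Ef_n\to1_E\bar f$ in $L^2$, which proves the second claim.

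Now take $f^*=\bar f$. Proposition~\ref{p:est}\ref{e:i} yields $\|\one+p_n-f_n\|\to0$, so the nonnegative functions $\one+p_n$ converge weakly to $\bar f$. Therefore
\[
\int_{E^c}|f_n|\leq\int_{E^c}(\one+p_n)+o(1)\to\int_{E^c}\bar f=0,
\]
which proves the first claim.
\end{proof}

\subsection{Lower bounds along paths}

In this subsection $F$ is balanced. The lower bounds use only the following properties of the method.

\begin{definition}\label{d:adm}
A sequence $(z_n)_{n\in\NN}$ in $\HH$ is \emph{admissible} if there are $c\geq1$, steps $\tau_n>0$, and points $s_n\in\HH$ such that, for every $n\in\NN$,
\[
\|s_n\|\leq c,\qquad P_Vs_n\geq-c,\qquad\|z_{n+1}-s_n\|\leq\|z_n-s_n\|,
\]
and
\begin{equation}\label{e:adm}
(\forall w\in D)\quad\|z_{n+1}-w\|^2\leq\|z_n-w\|^2-2\tau_n\scal{s_n}{Kw}-c^{-1}\tau_n\|z_n-s_n\|^2.
\end{equation}
We then write $T_n=\sum_{k<n}\tau_k$. Taking $w=0$ shows that $\|z_n\|\leq\|z_0\|$.
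\end{definition}

\begin{remark}\label{r:adm}\
\begin{enumerate}
\item Every sequence generated by \eqref{e:algo} is admissible, with $\tau_n=\gamma\lambda_n$. Indeed, \eqref{e:est} with $\nu=0$ gives \eqref{e:adm} for $c\geq\gamma/(1-\varsigma^2)$. With $w=\nu=0$ it shows that $(z_n)_{n\in\NN}$ and $(s_n)_{n\in\NN}$ are bounded. The remaining conditions follow from Proposition~\ref{p:est}\ref{e:i} after enlarging $c$.
\item Let $0<\tau_n\leq\bar\tau$. The proximal point iteration $z_{n+1}=s_n=(\mathrm{Id}+\tau_n(K+N_D))^{-1}z_n$ is admissible by \eqref{e:id}. Suppose also that $\bar\tau\|K\|<1$, and set $s_n=P_D(z_n-\tau_nKz_n)$. Tseng's iteration $z_{n+1}=s_n-\tau_nK(s_n-z_n)$ \cite{Tse} and the extragradient iteration $z_{n+1}=P_D(z_n-\tau_nKs_n)$ \cite{Kor} are admissible too. Both satisfy $\|z_{n+1}-s_n\|\leq\tau_n\|K\|\,\|z_n-s_n\|$ and, for $w\in D$, the standard estimate
\[
\|z_{n+1}-w\|^2\leq\|z_n-w\|^2-2\tau_n\scal{s_n-w}{Ks_n}-(1-\tau_n^2\|K\|^2)\|z_n-s_n\|^2,
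\]
in which $\scal{s_n-w}{Ks_n}=\scal{s_n}{Kw}$.
\end{enumerate}
\end{remark}

For $v\in V$, set
\[
q(v)=\inf\{\beta+\|v-v'\|\mid\beta\geq0,\ v'\in V,\ v'\geq-\beta\}.
\]
The function $q$ is sublinear and $q\leq\|\cdot\|$. It is small on unit vectors that are tall positive spikes. A \emph{path} is a continuous, piecewise $C^1$ map $w\colon[0,+\infty[\to V$, and its \emph{cost} is
\[
\EE(w)=\int_0^{+\infty}\big(\|\dot w\|^2+q(\dot w+Kw)\big)\,dt.
\]
Note that $\EE(w+w')\leq2\EE(w)+2\EE(w')$ and that $\EE(\rho w)\leq(1+\rho)^2\EE(w)$ for $\rho\geq0$.

\begin{proposition}\label{p:comp}
Let $(z_n)_{n\in\NN}$ be admissible, and let $w$ be a path with values in $D$. Then
\begin{equation}\label{e:comp}
(\forall n\in\NN)\quad2\scal{z_n}{w(T_n)}\geq2\scal{z_0}{w(0)}-\|z_0\|^2-4c\,\EE(w).
\end{equation}
\end{proposition}

\begin{proof}
If $v'\in V$, $\beta\geq 0$, and $v'\geq-\beta$, then $0\leq\scal{P_Vs_n+c\one}{v'+\beta\one}=\scal{s_n}{v'}+2c\beta$. Since $\|s_n\|\leq c$, it follows that
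\begin{equation}\label{e:q}
(\forall v\in V)\quad-\scal{s_n}{v}\leq2c\,q(v).
\end{equation}
Let $z$ be affine on each interval $I_n=[T_n,T_{n+1}]$, with $z(T_n)=z_n$, and set $\Psi=\|z\|^2-2\scal{z}{w}$. Then $\dot\Psi=2\scal{z-w}{\dot z}-2\scal{z}{\dot w}$. The mean $\bar w$ of $w$ over $I_n$ belongs to $D$, so \eqref{e:adm} gives
\[
\int_{I_n}2\scal{z-w}{\dot z}=\|z_{n+1}-\bar w\|^2-\|z_n-\bar w\|^2\leq-\int_{I_n}\big(2\scal{s_n}{Kw}+c^{-1}\|z_n-s_n\|^2\big).
\]
On $I_n$ we have $\|z-s_n\|\leq\|z_n-s_n\|$, and hence
\[
-2\scal{z}{\dot w}\leq-2\scal{s_n}{\dot w}+c^{-1}\|z_n-s_n\|^2+c\|\dot w\|^2.
\]
Adding these estimates and using \eqref{e:q}, we get
\[
\Psi(T_{n+1})-\Psi(T_n)\leq\int_{I_n}\big(c\|\dot w\|^2+4c\,q(\dot w+Kw)\big).
\]
Summation yields $\Psi(T_n)\leq\Psi(0)+4c\,\EE(w)$, which implies \eqref{e:comp}.
\end{proof}

The next notion describes a structure in $K$ that supports paths of small cost.

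\begin{definition}\label{d:ladder}
Let $\delta\in\left]0,1/2\right]$. A \emph{$\delta$-ladder starting at $g_j$} is a sequence $(g_m,b_m,e_m,\eta_m,\omega_m)_{m\geq j}$ such that $g_j$ is bounded, $\sup_m\|b_m\|_\infty<+\infty$, $\sum_m\eta_m\leq\delta$, and the following hold for every $m\geq j$.
\begin{enumerate}
\item The vectors $g_m,b_m,e_m$ are orthonormal in $V$, $\eta_m>0$, and $0<\omega_m\leq1$.
\item $b_m\geq-\delta$ and $e_m\geq-\eta_m^2$.
\item $g_{m+1}=(\cos\eta_m)b_m+(\sin\eta_m)e_m$.
\item\label{d:iv} With $h_m=(\sin\eta_m)b_m-(\cos\eta_m)e_m$, every $v\in\operatorname{span}\{g_m,b_m,e_m\}$ satisfies
\[
\|Kv-\omega_m(g_m\wedge h_m)v\|\leq5\omega_m\eta_m^2\|v\|.
\]
\end{enumerate}
\end{definition}

\begin{proposition}\label{p:path}
Let $a\in V\setminus\{0\}$ and suppose that there is a $\delta$-ladder starting at $a/\|a\|$, where $(1+\|a\|)^2\delta\leq\epsilon$. Then there are a bounded path $w$ and $\Lambda>0$ such that $w(0)=a$, $\EE(w)\leq22\epsilon$, and, for every $t\geq0$ and $z\in\HH$,
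\begin{equation}\label{e:path}
w(t)\geq\min\{a,0\}-3\epsilon\qquad\text{and}\qquad\scal{z}{w(t)}\leq\Lambda\|P_Vz\|_1+\epsilon\|z\|.
\end{equation}
\end{proposition}

\begin{proof}
We construct a path $u$ in the unit ball by concatenating moves from $g_m$ to $g_{m+1}$, and we set $w=\|a\|u$. Fix $m$, omit this index, and put $K_0=\omega\,g\wedge h$. The move has two phases. We first compute their cost with $K_0$ in place of $K$.

In the first phase, $u=(\cos\theta)g+(\sin\theta)b$, where $\theta$ increases from $0$ to $\pi/2$ at the constant rate $\omega\sin\eta$. Then
\[
\dot u=\omega\sin\eta\,\big((\cos\theta)b-(\sin\theta)g\big),\qquad K_0u=\omega\big((\sin\theta\sin\eta)g-(\cos\theta)h\big),
\]
and therefore
\[
\dot u+K_0u=(\omega\cos\theta\cos\eta)\,e.
\]
Since $q(e)\leq\eta^2$, this phase costs at most $(\pi/2)\,\omega\sin\eta+\eta^2/\sin\eta\leq4\eta$.

In the second phase, $u$ goes from $b$ to $g_{m+1}$ along a segment, at constant speed and in unit time. Here $\|\dot u\|\leq\eta$. Also $\scal{u}{g}=0$ and $|\scal{u}{h}|\leq\eta$, so $\|K_0u\|\leq\eta$. This phase costs at most $\eta^2+2\eta\leq3\eta$.

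The move lasts
\begin{equation}\label{e:dur}
1+\frac{\pi}{2\omega\sin\eta}\leq\frac{3}{\omega\eta}.
\end{equation}
By Definition~\ref{d:ladder}\ref{d:iv}, replacing $K_0$ by $K$ adds at most $15\eta$ to its cost. Thus $\EE(u)\leq22\delta$ and $\EE(w)\leq22\epsilon$.

Finally, each $u(t)$ is a combination, with coefficients in $[0,1]$, of the starting point $g_j$, at most two of the vectors $b_m$, and at most one vector $\eta_me_m$. Hence $u(t)\geq\min\{g_j,0\}-3\delta$ and
\[
\scal{z}{u(t)}\leq\big(\|g_j\|_\infty+2\sup\nolimits_m\|b_m\|_\infty\big)\|P_Vz\|_1+\delta\|z\|.
\]
Multiplying by $\|a\|$ gives \eqref{e:path}.
\end{proof}

\section{Counterexamples}\label{s:4}

We now construct games with infinitely many ladders. A function $u\in H_0$ that is \emph{assigned} to player 1 is identified with $(u,0)\in V$, and one assigned to player 2 with $(0,u)$. If $g$ and $h$ are assigned to different players, then $g\wedge h$ is the operator $K$ of a balanced kernel of rank one. This kernel is $g\otimes h$ if $g$ is assigned to player 1, and $-h\otimes g$ otherwise.

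\subsection{Failure from every pair of strategies}

\begin{theorem}\label{t:main}
Let $(\sigma_k)_{k\geq1}$ be a nonincreasing square-summable sequence in $\left]0,+\infty\right[$. Then there is a balanced kernel $F\in L^2([0,1]^2)$, whose nonzero singular values are $(\sigma_k)_{k\geq1}$, for which the following hold.
\begin{enumerate}
\item\label{m:i} The uniform pair $\one$ is the only solution to Problem~\ref{prob}.
\item\label{m:ii} Every admissible sequence with $z_0\in D\setminus\{0\}$ satisfies $\inf_n\|P_Vz_n\|_1>0$.
\item\label{m:iii} If, in addition, $0<\inf_n\tau_n\leq\sup_n\tau_n<+\infty$, then $\limsup_N\big\|\frac1N\sum_{n<N}P_Vz_n\big\|_1>0$.
\end{enumerate}
In particular, from every pair of densities other than $\one$, the strategies generated by \eqref{e:algo} converge weakly to $\one$, but neither they nor their Ces\`aro means converge in total variation. If the singular values are not prescribed, $F$ can be taken in $\bigcap_{p<\infty}L^p$.
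\end{theorem}

\begin{proof}
Let $(x_m)_{m\geq1}$ be a sequence of bounded functions in $S-1$ such that every element of $S-1$ is a strong cluster point of both its odd and its even subsequence. Let $(\zeta_l)_{l\geq1}$ be functions in $\bigcap_{p<\infty}L^p([0,1])$ with disjoint supports, each unbounded above and below. Set $\kappa_1=1$ and $N_0=0$.

\medskip\noindent\emph{Construction.} We proceed in rounds $m=1,2,\ldots$ Orthogonality between functions is meant in $H$, whichever players they are assigned to. At the beginning of round $m$, we have a finite set $\mathcal U_{m-1}$ of singular functions, with $\mathcal U_0=\varnothing$, and functions $(g_{j,m})_{1\leq j<m}$, such that:
\begin{itemize}
\item[(a)] together they form an orthonormal family in $H_0$;
\item[(b)] each $g_{j,m}$ is bounded and orthogonal to $x_m$;
\item[(c)] each element of $\mathcal U_{m-1}$ is a bounded function plus a nonzero multiple of some $\zeta_l$, and distinct elements use distinct indices $l$.
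\end{itemize}
The round has four steps.

\emph{Step 1.} Let $U$ be the span of the family in (a). By (b) and (c), a function in $U$ that is bounded above is a combination of the $g_{j,m}$ alone, and so it is orthogonal to $x_m$. Lemma~\ref{l:choice}\ref{l:iii} gives a bounded function $\psi_m\geq0$ with $\int\psi_m=1/m$ such that
\[
a_m=\tfrac34x_m+\psi_m-\tfrac1m\in U^\bot\setminus\{0\}.
\]
Observe that
\begin{equation}\label{e:root}
a_m\geq-\tfrac34-\tfrac1m\qquad\text{and}\qquad(\forall y\in S-1)\quad\scal{y}{a_m}\geq\tfrac34\scal{y}{x_m}-\tfrac1m.
\end{equation}
Set
\begin{equation}\label{e:param}
g_{m,m}=\frac{a_m}{\|a_m\|},\qquad\delta_m=\frac{1}{2m(1+\|a_m\|)^2},\qquad\eta_{j,m}=2^{-m}\delta_j\quad(1\leq j\leq m).
\end{equation}
In the remaining steps, a \emph{fresh} function is a unit vector of $H_0$ that is orthogonal to $x_{m+1}$ and to all the functions $g$, $b$, $e$, $\xi$, $\xi'$ and singular functions introduced before it.

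\emph{Step 2.} For $j=1,\ldots,m$, use Lemma~\ref{l:choice}\ref{l:i} to choose a fresh $b_{j,m}$ with $\beta=\delta_j$, and then a fresh $e_{j,m}$ with $\beta=\eta_{j,m}^2$. With $\eta=\eta_{j,m}$, set
\[
h_{j,m}=(\sin\eta)b_{j,m}-(\cos\eta)e_{j,m},\qquad g_{j,m+1}=(\cos\eta)b_{j,m}+(\sin\eta)e_{j,m}.
\]

\emph{Step 3.} For $j=1,\ldots,m$, use Lemma~\ref{l:choice}\ref{l:ii} to choose fresh functions $\xi_{j,m}$ and $\xi'_{j,m}$, each with an unused $\zeta_l$. With $\eta=\eta_{j,m}$, set
\[
\tilde g_{j,m}=\cos(\eta^2)g_{j,m}+\sin(\eta^2)\xi_{j,m},\qquad\tilde h_{j,m}=\cos(\eta^2)h_{j,m}+\sin(\eta^2)\xi'_{j,m}.
\]
Assign $a_m$, $g_{j,m}$, and $\tilde g_{j,m}$ to player 1 if $m$ is odd, and to player 2 if $m$ is even. Assign $b_{j,m}$, $e_{j,m}$, $h_{j,m}$, and $\tilde h_{j,m}$ to the other player.

\emph{Step 4.} Choose $N_m\geq N_{m-1}+m$ so large that the numbers $\omega_{j,m}=\sigma_{N_m-m+j}$, $1\leq j\leq m$, are at most $\kappa_m$. Set
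\[
\kappa_{m+1}=\min_{j\leq m}\omega_{j,m}\eta_{j,m}^2\leq\kappa_m.
\]
For each skipped index $k$, that is, $N_{m-1}<k\leq N_m-m$, use Lemma~\ref{l:choice}\ref{l:ii} to choose fresh singular functions $u_k$ and $u'_k$, each with an unused $\zeta_l$. Assign them to players 1 and 2, respectively. Let $\mathcal U_m$ consist of $\mathcal U_{m-1}$ and the new functions $\tilde g_{j,m}$, $\tilde h_{j,m}$, $u_k$, $u'_k$. Then (a)--(c) hold for $m+1$.

\medskip
The family $\bigcup_m\mathcal U_m$ is orthonormal in $H_0$. Therefore
\begin{equation}\label{e:K}
K=\sum_{m\geq1}\sum_{j=1}^m\omega_{j,m}\,\tilde g_{j,m}\wedge\tilde h_{j,m}+\sum_{k\text{ skipped}}\sigma_k\,u_k\wedge u'_k
\end{equation}
is the operator of a balanced kernel $F\in L^2$ with the prescribed singular values. For the last assertion of the theorem, omit the second sum. In Step 4, choose instead the numbers $\omega_{j,m}\in\left]0,\kappa_m\right]$ so small that the kernel contributed by round $m$ has $L^{m+1}$ norm at most $2^{-m}$. The rest of the proof covers both variants.

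\medskip\noindent\emph{Ladders.} Fix $j\geq1$. We claim that $(g_{j,m},b_{j,m},e_{j,m},\eta_{j,m},\omega_{j,m})_{m\geq j}$ is a $\delta_j$-ladder. We have $\|b_{j,m}\|_\infty=1/\delta_j$, and only Definition~\ref{d:ladder}\ref{d:iv} needs checking. Let $v\in\operatorname{span}\{g_{j,m},b_{j,m},e_{j,m}\}\subset V$.

By (a) and the choice of fresh functions, $v$ is annihilated by every term of the second sum in \eqref{e:K}. It is also annihilated by every term of the first sum from a round $m'\leq m$, except the one indexed by $(j,m)$. That term differs in norm from $\omega_{j,m}\,g_{j,m}\wedge h_{j,m}$ by at most $4\omega_{j,m}\eta_{j,m}^2$. By orthonormality, the terms of the first sum from later rounds add up to an operator of norm at most $\kappa_{m+1}\leq\omega_{j,m}\eta_{j,m}^2$. This proves the claim.

Let $w_j$ and $\Lambda_j$ be given by Proposition~\ref{p:path} with $a=a_j$ and $\epsilon=1/j$.

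\medskip
\ref{m:i}: By Proposition~\ref{p:char}\ref{c:ii}, it suffices to show that $D\cap\ker K=\{0\}$. Let $(y_1,y_2)\in D\cap\ker K$. For odd $j$, $y_1$ is orthogonal to $\tilde g_{j,j}$, and hence
\[
|\scal{y_1}{a_j}|\leq\|a_j\|\,\eta_{j,j}^2\,\|y_1\|\leq\|y_1\|/j.
\]
Let $j\to+\infty$ through odd indices for which $x_j\to y_1$. Then \eqref{e:root} gives $y_1=0$. Even indices give $y_2=0$.

\ref{m:ii}: Let $j$ be odd, let $j'$ be even, and set
\[
\epsilon=\frac1j+\frac1{j'},\qquad w=w_j+w_{j'},\qquad\Lambda=\Lambda_j+\Lambda_{j'}.
\]
Since $a_j$ and $a_{j'}$ are assigned to different players, \eqref{e:path} and \eqref{e:root} give $w(t)\geq-3/4-4\epsilon$. Thus $w$ takes its values in $D$ if $\epsilon\leq1/16$. Moreover $\EE(w)\leq44\epsilon$. In that case, \eqref{e:comp} and \eqref{e:root} yield
\[
(\forall n\in\NN)\quad2\scal{z_n}{w(T_n)}\geq\tfrac32\scal{z_0}{(x_j,x_{j'})}-\|z_0\|^2-(2+176c)\epsilon.
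\]
We can take $j$ and $j'$ arbitrarily large with $(x_j,x_{j'})$ arbitrarily close to $z_0$, and then the right-hand side approaches $\|z_0\|^2/2>0$. Fix them so that $\epsilon\leq\min\{1/16,\|z_0\|/10\}$ and
\begin{equation}\label{e:corr}
(\forall n\in\NN)\quad\scal{z_n}{w(T_n)}\geq\|z_0\|^2/5.
\end{equation}
Since $\|z_n\|\leq\|z_0\|$, it follows from \eqref{e:path} that $\Lambda\|P_Vz_n\|_1\geq\|z_0\|^2/10$ for every $n\in\NN$.

\ref{m:iii}: Keep the same path $w$, let $m>\max\{j,j',3\}$, and set $R_m=m/\kappa_m$. By \eqref{e:dur}, the path $w_j$ completes its moves of index less than $m$ within time
\[
\sum_{j\leq m'<m}\frac{3}{\omega_{j,m'}\eta_{j,m'}}\leq\frac3{\kappa_m}\sum_{m'\geq j}\eta_{j,m'}\leq\frac3{\kappa_m}.
\]
The first phase of its next move has angular speed at most $2^{-m}\kappa_m$, and so lasts longer than $R_m$. The same holds for $w_{j'}$. Hence
\[
(\forall t\in[3R_m/m,R_m])\quad\|w(t)-w(R_m)\|\leq(\|a_j\|+\|a_{j'}\|)\,m2^{-m}.
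\]
Let $M_m$ be the number of indices $n$ with $T_n\leq R_m$. By the assumption on the steps, the proportion of these indices with $T_n<3R_m/m$ tends to $0$. Since $w$ and $(z_n)_{n\in\NN}$ are bounded, \eqref{e:corr} gives
\[
\Big\langle\frac1{M_m}\sum_{n<M_m}z_n\ \Big|\ w(R_m)\Big\rangle\geq\frac{\|z_0\|^2}5-o(1).
\]
We conclude by \eqref{e:path}, as in \ref{m:ii}. The statement about \eqref{e:algo} follows from Remark~\ref{r:adm} and \cite[Corollary~3.6]{Bri}.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item By Theorems~\ref{t:finite} and~\ref{t:main}, a given list of nonzero singular values guarantees convergence of \eqref{e:algo} in total variation, for all instances of Problem~\ref{prob}, if and only if the list is finite.
\item The uniform initialization $z_0=0$ fails in a translated game. Let $F$ be as in Theorem~\ref{t:main}, let $\bar x=(\bar x_1,\bar x_2)\in V\setminus\{0\}$ satisfy $\|\bar x\|_\infty\leq1/2$, and set
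\[
F'=F-(\FF\bar x_2)\otimes1-1\otimes(\FF^*\bar x_1).
\]
For this kernel, $P_VB'z=K(z-\bar x)$ on $V$. As in Proposition~\ref{p:char}\ref{c:ii}, its equilibria are the pairs $\one+x$ with $x\in D$ and $K(x-\bar x)=0$. Then $\frac23(x-\bar x)\in D\cap\ker K$, so $\one+\bar x$ is the only one. Run \eqref{e:algo} for $F'$ from $z_0=0$. Proposition~\ref{p:est}, applied with $\nu=0$ at the points $\bar x+w/2$, $w\in D$, shows that $(2(z_n-\bar x))_{n\in\NN}$ is admissible for $F$. It starts in $D\setminus\{0\}$, and therefore $\inf_n\|f_n-(\one+\bar x)\|_1>0$.
\end{enumerate}
\end{remark}

\subsection{Bounded kernels}

The unboundedness of the kernel in Theorem~\ref{t:main} is necessary.

\begin{proposition}\label{p:bounded}
Let $F\neq0$ be balanced and bounded. Then there is $z_0\in D\setminus\{0\}$ for which the strategies generated by \eqref{e:algo} converge to $\one$ in $L^2$.
\end{proposition}

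\begin{proof}
Take $\sigma>0$ and unit vectors $u,v\in H_0$ with $\FF v=\sigma u$ and $\FF^*u=\sigma v$. Since $F$ is bounded, so are $u$ and $v$. The plane $\Pi\subset V$ spanned by $(u,0)$ and $(0,v)$ is invariant under $K$. Choose $z_0\in\Pi\setminus\{0\}$ so small that every vector of $\Pi$ with norm at most $2\|z_0\|$ lies in $C$. We know that $\|z_n\|\leq\|z_0\|$ for every $n$. If $z_n\in\Pi$, then $r_n\in\Pi\cap C$, so $s_n=p_n=r_n$ and $z_{n+1}\in\Pi$. The sequence therefore stays in $\Pi$ and converges strongly. Its limit lies in $\Pi\cap\ker K=\{0\}$.
\end{proof}

Nevertheless, smoothness does not prevent failure from being typical.

\begin{theorem}\label{t:analytic}
There are a balanced real-analytic kernel $F$ and a dense $G_\delta$ subset $\Omega$ of $D$, for the $L^2$ topology, such that $\one$ is the only solution to Problem~\ref{prob} and the conclusions of Theorem~\ref{t:main}\ref{m:ii}--\ref{m:iii} hold whenever $z_0\in\Omega$.
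\end{theorem}

\begin{proof}
We repeat the preceding construction with real trigonometric polynomials of period $1$. Let $\Phi_l$ be the Fej\'er kernel of degree $l\geq1$. Then $\Phi_l\geq0$, $\int\Phi_l=1$, and $\|\Phi_l-1\|\to+\infty$. A \emph{fresh dilation} of a trigonometric polynomial $\phi\in H_0$ is $\phi(N\,\cdot)$, where the integer $N\geq1$ exceeds the degrees of all the functions introduced so far. It is orthogonal to those functions and has the same distribution as $\phi$.

In round $m$, let $a_m$ be a fresh dilation of $\frac34(\Phi_m-1)$, and keep \eqref{e:param}. Let $b_{j,m}$ and $e_{j,m}$ be fresh dilations of $(\Phi_l-1)/\|\Phi_l-1\|$, where $l$ is the least integer for which this function is bounded below by $-\delta_j$ and by $-\eta_{j,m}^2$, respectively. In particular, $\|b_{j,m}\|_\infty$ does not depend on $m$. Define $h_{j,m}$, $g_{j,m+1}$, and the assignment to the players as before. Choose $\omega_{j,m}\in\left]0,\kappa_m\right]$, and define $\kappa_{m+1}$ as before.

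Let $L_i\subset H_0$ be the closed span of the functions $g_{j,m}$ and $h_{j,m}$ assigned to player $i$. It is also the closed span of the functions $a_m$, $b_{j,m}$, and $e_{j,m}$ assigned to that player. The latter occupy pairwise disjoint finite bands of frequencies. Working band by band, we obtain an orthonormal basis $(u_{i,k})_{k\geq1}$ of $H_0\cap L_i^\bot$ made of trigonometric polynomials. It is infinite because $L_1\perp L_2$. Assign $u_{i,k}$ to player $i$ and set
\[
K=\sum_{m\geq1}\sum_{j=1}^m\omega_{j,m}\,g_{j,m}\wedge h_{j,m}+\sum_{k\geq1}\omega'_k\,u_{1,k}\wedge u_{2,k},\qquad\omega'_k>0.
\]
We take the coefficients so small that the kernel of round $k$, and that of the $k$th term of the second sum, are bounded by $2^{-k}$ on the ball of radius $k$ in $\mathbb C^2$. Then $F$ extends to an entire function. The singular functions of each player form a basis of $H_0$, so $V\cap\ker K=\{0\}$ and $\one$ is the only equilibrium. The second sum vanishes on $L_1\times L_2$. Hence we have $\delta_j$-ladders, paths $w_j$, and constants $\Lambda_j$, as in the proof of Theorem~\ref{t:main}.

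Set
\[
\Omega=\Big\{z\in D\ \Big|\ \sup_{j\geq1}\scal{z}{a_j}=+\infty\Big\},
\]
where $a_j\in D$ is identified with its assigned vector. For every $M>0$, the set of those $z\in D$ with $\sup_j\scal{z}{a_j}>M$ is open in $D$. It is also dense. Indeed, let $z\in D$ and $\epsilon>0$, and put $\theta_j=\epsilon/\|a_j\|\to0$. For large $j$, the point $z^j=(1-\theta_j)z+\theta_ja_j$ lies in $D$, within distance $2\epsilon$ of $z$. Since $(a_j/\|a_j\|)_{j\geq1}$ is orthonormal, $\scal{z^j}{a_j}=\|a_j\|(\epsilon+o(1))\to+\infty$. By Baire's theorem, $\Omega$ is a dense $G_\delta$ subset of $D$.

Finally, let $(z_n)_{n\in\NN}$ be admissible with $z_0\in\Omega$. For $j\geq12$, we have $w_j\geq-3/4-3/j\geq-1$, and \eqref{e:comp} gives
\[
(\forall n\in\NN)\quad2\scal{z_n}{w_j(T_n)}\geq2\scal{z_0}{a_j}-\|z_0\|^2-88c/j.
\]
Choose $j\geq12$ for which the right-hand side is at least $2+2\|z_0\|$. Then \eqref{e:path} yields $\Lambda_j\|P_Vz_n\|_1\geq1$ for every $n$. The argument for Ces\`aro means is that of Theorem~\ref{t:main}\ref{m:iii}, applied to $w_j$.
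\end{proof}

\section{Conclusions}

In continuous zero-sum games on $[0,1]^2$ with an equilibrium in $L^2$, the weak convergence of the forward--partial inverse--forward method improves to convergence in total variation when the kernel has finite rank. Any infinite square-summable sequence of positive singular values is compatible with failure from every non-equilibrium pair of densities, and analyticity is compatible with failure from a generic pair. The obstruction does not come from splitting the constraints, since it persists for methods that project exactly onto the strategy sets. Our lower bounds rely on the Euclidean inequality \eqref{e:adm}. They make no claim about entropic methods or about anchored variants designed to converge strongly.

\end{document}
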